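# Double Greedy with Estimated Values: A Short Proof for Coupon Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong, Wu and Du maximize the profit of a coupon campaign by running the randomized double greedy algorithm on sampled estimates. Their central theorem gives the ratio $\frac12-\epsilon$ whenever the estimates have a small enough additive error. We derive it from two independent lemmas of a few lines each. Every round of the algorithm confines the marginal value of one element to an interval. If $W$ is the expected total width of these intervals, the expected output value is at least $\mathrm{OPT}-W/4$, and, up to the estimation error, at least $W/4$. Adding the two bounds proves the theorem. The proof uses no hybrid solutions and treats all rounds by one calculation. With one application of Hoeffding's inequality, it also gives the guarantee of their RA-T algorithm.

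## 1 Introduction

A seller who advertises through a social network recruits a few seed buyers and relies on word of mouth for the rest. In the triggering model of Kempe *et al.* [2], the expected number of buyers is a submodular function of the seed set. Write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$. A function $h:2^V\to\mathbb R$ is *submodular* if
$$h(A+v)-h(A)\ \ge\ h(B+v)-h(B)\qquad\text{for all } v\in V,\ A\subseteq B\subseteq V-v. \tag{1}$$

**Coupons and Estimates.** Tong, Wu and Du [1] charge the seller for one coupon per seed. The resulting profit is submodular, but it is not monotone and has to be estimated by sampling. Their key result [1, Theorem 2] says that a shifted form of the double greedy algorithm of Buchbinder *et al.* [3] tolerates estimation errors. Their guarantee for the scalable RA-T algorithm [1, Theorem 5] relies on the error-free case, which they quote from [3].

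**This paper.** We prove both theorems, for the same algorithms and parameters. The first proof quotes no earlier result, and the second quotes only Hoeffding's inequality.

The idea is that each round knows an interval containing every marginal value that the current element can still have. If the interval is narrow, the round's decision costs little. If it is wide, the round makes a large gain. These two facts can be proved and summed separately.

**Organization.** Sec. 2 surveys earlier proofs and Sec. 3 fixes the notation. The main theorem is proved in Sec. 4 and applied to RA-T in Sec. 5. Sec. 6 closes with a question.

## 2 Related Work

**Double Greedy.** Buchbinder *et al.* [3] introduce the algorithm and measure its progress by $h(X)+h(Y)$, as we do. They fix an optimum $O$, follow the hybrid set $(O\cup X)\cap Y$, and compare its loss with the progress in each round. The comparison splits into three cases by the signs of the two gains, and again by whether the current element lies in $O$. The recent weighted version of Hajiaghayi [4, Lemma 3.1] also follows a comparator and treats negative gains separately.

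The most compact account we know is that of Ene and Nguyen [5, Sec. 3]. They summarize the hybrid argument for exact values and carry out the case of nonnegative gains. Their Lemma 3.1, on the multilinear extension, expresses loss and gain through $p(1-p)$ and $p^2+(1-p)^2$ times the sum of the two gains. Our calculation uses the same expressions.

**Inexact Values.** The proof in [1, Appendix B.1] carries the errors through the cases of [3]. Roughgarden and Wang [6] and Zhou *et al.* [7] break the analysis into per-element terms for online and bandit problems. Bhawalkar *et al.* [8, Lemma 4.4] show that double greedy loses $O(n\eta)$ under additive error $\eta$.

**Other Ingredients.** In place of the hybrid, we follow the best value that is still attainable. The bound on its change under one decision is known from branch-and-bound methods as a preservation rule; see Goldengorin [9]. Reverse sampling is due to Borgs *et al.* [10], and Tang *et al.* [11] applied double greedy to profit maximization before [1]. What we contribute is the division of the proof into Lemmas 1 and 2.

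## 3 Preliminaries

### 3.1 System Model

The network is a directed graph with node set $V=\{v_1,\dots,v_n\}$ and $m$ edges. The product has price $P$ and a coupon is worth $C$, where $0\le C<P$. Put $r=(P-C)/P$.

In a *realization*, each node $v$ independently draws a triggering set $T_v$ of its in-neighbors. This set is empty if $v$ values the product below $P$. Let $R(v)$ consist of all nodes reachable from $v$ by zero or more steps, each leading from a node $u$ to a member of $T_u$. In particular $v\in R(v)$. Under a seed set $S$, node $v$ adopts the product exactly when $R(v)\cap S\ne\emptyset$.

### 3.2 Problem Definition

The expected number of adopters and the profit are
$$\pi(S)=\sum_{v\in V}\Pr[R(v)\cap S\neq\emptyset],\qquad f(S)=P\,\pi(S)-C\,|S|. \tag{2}$$
The task is to maximize $f$. A maximizer $V_{opt}$ satisfies $f(V_{opt})\ge f(V)=rPn$.

### 3.3 Unconstrained Submodular Maximization

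Let $h:2^V\to\mathbb R$ be submodular, let $\mathrm{OPT}=\max_S h(S)$, and write $x^+=\max\{x,0\}$.

> **Algorithm 1.** Input: an estimator $\tilde h$ of $h$ and a number $\eta\ge0$.
>
> Start with $X=\emptyset$ and $Y=V$. For $v=v_1,\dots,v_n$:
>
> 1. Compute the scores $\tilde a=\tilde h(X+v)-\tilde h(X)+2\eta$ and $\tilde b=\tilde h(Y-v)-\tilde h(Y)+2\eta$.
> 2. Let $w=\tilde a^++\tilde b^+$. Let $p=\tilde a^+/w$, or $p=1$ if $w=0$. Let $q=1-p$.
> 3. Toss a fresh coin. With probability $p$ add $v$ to $X$, and otherwise delete $v$ from $Y$.
>
> Return the final set $V^*=X=Y$.

With $\tilde h=h$ and $\eta=0$, this is the algorithm of [3]. With $\eta=\epsilon L^*/n$, where $0\le L^*\le\mathrm{OPT}$, it is the Forward Sampling Framework of [1]. As in [1, footnote 5], approximation ratios refer to the expectation over the coins. Sec. 5.2 treats guarantees that hold with high probability over the coins as well.

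## 4 Forward Sampling

**Theorem 1.** *Let $h$ be submodular, and suppose that every estimate used by Alg. 1 is within $\eta$ of the true value. Then*
$$\mathbb E[h(V^*)]\ \ge\ \frac{\mathrm{OPT}}2+\frac{h(\emptyset)+h(V)}4-n\eta .$$
*In particular, if $h(\emptyset)+h(V)\ge0$ and $\eta=\epsilon L^*/n$, then $\mathbb E[h(V^*)]\ge(\frac12-\epsilon)\,\mathrm{OPT}$.*

The last sentence is Theorem 2 of [1]. The condition $h(\emptyset)+h(V)\ge0$ is stated in Lemma 3 of that paper and is used in the last step of its proof of Theorem 2. The estimates may be random, may depend on earlier rounds, and may differ between two calls on the same set.

Consider one round, and condition on everything that precedes its coin. Let $a=h(X+v)-h(X)$ and $b=h(Y-v)-h(Y)$ be the true gains. A score is a difference of two estimates plus $2\eta$, so
$$a\le\tilde a\le a+4\eta,\qquad b\le\tilde b\le b+4\eta. \tag{3}$$
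By (1) and (3), every $T$ with $X\subseteq T\subseteq Y-v$ satisfies
$$-\tilde b\ \le\ -b\ \le\ h(T+v)-h(T)\ \le\ a\ \le\ \tilde a. \tag{4}$$
Step 2 gives, also when $w=0$,
$$\tilde a^+=pw,\qquad \tilde b^+=qw. \tag{5}$$
Thus all the marginal values in (4) lie in the interval $[-qw,\,pw]$, which has width $w$. Let $W$ be the expected sum of the widths of the $n$ rounds.

**Lemma 1.** $\ \mathbb E[h(V^*)]\ge \mathrm{OPT}-W/4$.

*Proof.* The quantity $M=\max\{h(S):X\subseteq S\subseteq Y\}$ starts at $\mathrm{OPT}$ and ends at $h(V^*)$. In a given round, let $M_1$ and $M_0$ be the maxima of $h(T+v)$ and of $h(T)$ over $X\subseteq T\subseteq Y-v$. By (4) and (5), the difference $d=M_1-M_0$ lies in $[-qw,\,pw]$. Adding $v$ turns $M$ into $M_1$ and deleting $v$ turns it into $M_0$. Hence the expected decrease of $M$ is
$$\max\{M_1,M_0\}-pM_1-qM_0=\max\{qd,\,-pd\}\le pqw\le w/4 .$$
Take expectations and sum over the rounds. ∎

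**Lemma 2.** $\ \mathbb E[h(V^*)]\ge \frac12\big(h(\emptyset)+h(V)\big)+W/4-2n\eta$.

*Proof.* The quantity $h(X)+h(Y)$ starts at $h(\emptyset)+h(V)$ and ends at $2h(V^*)$. By (4), $\tilde a+\tilde b\ge0$. So a negative score forces the other score to be positive, and its own move has probability zero. By (3) and (5), the expected increase in a round is therefore
$$pa+qb\ \ge\ p\tilde a^++q\tilde b^+-4\eta\ =\ (p^2+q^2)\,w-4\eta\ \ge\ w/2-4\eta .$$
Take expectations, sum over the rounds, and divide by two. ∎

*Proof of Theorem 1.* Average Lemmas 1 and 2. For the last sentence, note that $n\eta=\epsilon L^*\le\epsilon\,\mathrm{OPT}$. ∎

**Comparison with earlier proofs.** The elementary inequality behind both lemmas, $4pq\le1$, is the inequality $2ab\le a^2+b^2$ of [3]. The savings are in the argument around it.

- No optimum is fixed. This removes the hybrid sets and the split on whether $v\in O$, which are present in [1], [3], [5] and [7].
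- Loss and gain are each compared with the width alone. The same two calculations cover negative scores and ties, so the three sign cases of [1] and [3] do not arise.
- Lemma 1 has no error term, since it needs only that the scores overestimate the gains. The error is paid once, in Lemma 2. The proof in [1] invokes the accuracy hypothesis in six places.

## 5 Reverse Sampling

An *RA set* is the set $R(v)$ for a uniformly random node $v$ in a fresh realization. Given independent RA sets $R_1,\dots,R_l$, define
$$F(S)=\frac{Pn}{l}\,\big|\{j:R_j\cap S\ne\emptyset\}\big|-C\,|S| .$$
Adding a new node $v$ to $S$ increases the count by the number of $R_j$ that contain $v$ and miss $S$. This number cannot grow with $S$, so $F$ is submodular. Also $F(\emptyset)=0$, and $F(V)=rPn>0$ because RA sets are nonempty.

### 5.1 RA-T Algorithm

Fix $\epsilon\in(0,\frac12)$, $N>1$, and $\epsilon_1,\epsilon_2>0$ with $\epsilon_1+\epsilon_2/2=\epsilon$. RA-T draws
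$$l=\left\lceil\max\left\{\frac{(\ln N+n\ln2)(2+\epsilon_1r)}{\epsilon_1^2r^2},\ \frac{2\ln N}{\epsilon_2^2r^2}\right\}\right\rceil$$
RA sets and runs Alg. 1 on the exact values of $F$ with $\eta=0$. Put $t=\epsilon f(V)/2$.

**Lemma 3.** *With probability at least $1-2/N$, we have $|F(S)-f(S)|\le t$ for all $S\subseteq V$.*

*Proof.* By (2), an RA set meets a fixed set $S$ with probability $\pi(S)/n$. We have $t/(Pn)=\epsilon r/2$, and $\epsilon_1<\epsilon$ gives $l\ge 2\ln(2^nN)/(\epsilon r)^2$. Hoeffding's inequality (Appendix A) yields
$$\Pr\big[|F(S)-f(S)|>t\big]\le2e^{-l\epsilon^2r^2/2}\le\frac{2}{2^nN}.$$
Sum over the $2^n$ sets. ∎

**Theorem 2** ([1, Theorem 5]). *With probability at least $1-2/N$ over the RA sets, the output of RA-T satisfies $\mathbb E[f(V^*)]\ge(\frac12-\epsilon)f(V_{opt})$, where the expectation is over the coins. For fixed $\epsilon_1,\epsilon_2,N$ and $r$, the running time is $O(n^3)$.*

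*Proof.* Fix RA sets for which the event of Lemma 3 holds. Theorem 1 with $h=F$ and $\eta=0$ gives
$$\mathbb E[f(V^*)]\ \ge\ \tfrac12F(V_{opt})-t\ \ge\ \tfrac12f(V_{opt})-\tfrac32t\ \ge\ \big(\tfrac12-\tfrac34\epsilon\big)f(V_{opt}).$$
For the running time, $l=O(n)$. In the cost model of [1], a realization is drawn in linear time, so each RA set takes $O(m+n)=O(n^2)$ time. Each of the $4n$ evaluations of $F$ takes $O(ln)=O(n^2)$ time. ∎

### 5.2 A Guarantee over the Coins

Footnote 5 of [1] adopts the convention of treating the expected ratio of double greedy as an exact one. Theorem 2 makes that expectation explicit. It cannot be dropped for a single run, as the two-node example in Appendix B.2 shows. The usual remedy of repetition, also discussed in [7], removes it.

**Corollary 1.** *Let RA-T run Alg. 1 independently $k=\lceil\ln N/\ln(1+\epsilon/2)\rceil$ times on the same $F$, and return the output with the largest value of $F$. With probability at least $1-3/N$ over all random choices, its profit is at least $(\frac12-\epsilon)f(V_{opt})$.*

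The proof is in Appendix B.1. Replacing $N$ by $3N$ gives success probability $1-1/N$, and the running time remains $O(n^3)$.

## 6 Conclusion and Future Work

The guarantee for double greedy with estimated values is the average of two bounds, one decreasing and one increasing in the total width $W$. The RA-T guarantee follows from its error-free case. We have not revisited the sampling analyses of the other algorithms in [1].

Lemma 1 also bounds the optimum from above by quantities that the algorithm can observe or estimate. It would be useful to know whether this bound gives a good rule for deciding when to stop drawing RA sets.

## Appendix A: Hoeffding's Inequality

Let $Z_1,\dots,Z_l$ be independent random variables with values in $[0,1]$ and common mean $\mu$. By [12], for every $s>0$,
$$\Pr\Big[\Big|\frac1l\sum_{j=1}^l Z_j-\mu\Big|>s\Big]\le2e^{-2ls^2}.$$

## Appendix B: Proofs

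### B.1 Proof of Corollary 1

Fix RA sets for which the event of Lemma 3 holds, and let $F^*=\max_SF(S)>0$. In one run, $F^*-F(V^*)$ is nonnegative, and by Theorem 1 its mean is at most $F^*/2$. By Markov's inequality, it exceeds $(\frac12+\frac\epsilon4)F^*$ with probability at most $1/(1+\epsilon/2)$. This happens in all $k$ runs with probability at most $1/N$. Otherwise the returned set has profit at least
$$\big(\tfrac12-\tfrac\epsilon4\big)F^*-t\ \ge\ \big(\tfrac12-\tfrac\epsilon4\big)f(V_{opt})-\tfrac32t\ \ge\ \big(\tfrac12-\epsilon\big)f(V_{opt}).$$
Adding the failure probability $2/N$ of Lemma 3 completes the proof. ∎

### B.2 One Run Does Not Suffice

Take $P=1$, $C=0.9$, $\epsilon=0.2$, and two nodes $x,y$ that both value the product at $1$. Let $T_y=\{x\}$ always. Let $T_x=\{y\}$ with probability $0.2$ and $T_x=\emptyset$ otherwise. Then
$$f(\emptyset)=0,\qquad f(\{x\})=1.1,\qquad f(\{y\})=0.3,\qquad f(V)=0.2 .$$
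Only $\{x\}$ reaches $(\frac12-\epsilon)f(V_{opt})=0.33$.

Run Alg. 1 on $f$ with $\eta=0$. If $x$ is examined first, its scores are $1.1$ and $0.1$, so it is deleted with probability $1/12$. If $y$ is examined first, its scores are $0.3$ and $0.9$, so it is added with probability $1/4$. Either event rules out the output $\{x\}$.

As $N\to\infty$ we have $l\to\infty$, so $F\to f$ in probability, and the first-round probabilities of RA-T converge to those above. Its failure probability is thus at least $1/12-o(1)$ in either order, which exceeds $2/N$ for large $N$. ∎
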